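# Which Numbers Are Critical Resource Ratios? The Value Set of the dDAB Game

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks which real numbers occur as the critical resource ratio of the dynamic Defender-Attacker Blotto (dDAB) game. On strongly connected directed graphs with arbitrary key nodes, we show that the finite-horizon ratios are exactly $1$ and the rational numbers that are at least $2$. For indefinite defense, no ratio lies strictly between $1$ and $2$, but every real number at least $2$ that can be computed to $n$ bits in $O(n)$ space is the ratio of some graph. For instance, there is a finite unweighted graph on which exactly $\pi$ units are necessary and sufficient against one attacking unit. Conversely, every ratio can be computed to $n$ bits in time $2^{O(n)}$, so the description is exact if $\mathsf L=\mathsf P$. On undirected graphs in which every node is a key node with a self-loop, every linear-space real occurs up to an integer shift.

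## 1 Introduction

Guarding a network with mobile resources begins with the question of how much is enough. The dDAB game of Guan, Shishika, Marden, Dorothy, Tsiotras and Kumar [1] makes this question precise. Two players move divisible resources along the edges of a graph, and the defender must never be outnumbered at a key node. The critical resource ratio (CRR) $\alpha_T$ is the least amount of defender resource, per attacking unit, that guarantees defense through time $T$.

The game is specified by a graph and a set of key nodes, with no weights or probabilities. One might therefore expect its ratios to be simple numbers. We show that, for indefinite defense, they are far more varied.

### 1.1 Related Work

**The dDAB game:** Ring graphs were solved in [2], and path defense with limited information was studied in [3]. The general theory is due to [1], which computes $\alpha_T$ by propagating polyhedral safe sets (Q-sets) and gives an example with $\alpha_2=3.5$. That paper also reports that, in experiments on undirected graphs, $\alpha_\infty$ was always an integer and the propagation always terminated. It leaves open whether either holds in general.

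**Sets of values:** The closest earlier result concerns a different game, fractional eternal domination. Devvrit et al. [4] show that its value avoids $(1,2)$ and can be any rational number at least $2$. Finite stochastic games with rational data have algebraic values, and Asadi and Chatterjee [5] realize every real algebraic number by an absorbing game. Describing a set of invariants through computability follows the example of Hochman and Meyerovitch [6].

**Techniques:** Machines have been simulated by polyhedral safety games before [7]. The difficulties here are that the simulation must produce an exact number, and that the attacker can use every edge provided for the defender. We borrow three tools. Appendix A uses cumulative rounding, as in discrete load balancing [8]. Appendix B adapts the sum-check protocol [9, 10], in the small-space form of [11, 12]. Section 4 compares words through the squared difference of their radix encodings, a device from probabilistic automata (see [13]).

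### 1.2 Contributions

We obtain three main results.

1. **Excluded values.** No CRR lies in $(1,2)$, and every CRR is computable in exponential time (Theorems 1 and 2).
2. **Directed graphs.** With a suitable choice of key nodes, every linear-space real at least $2$ equals some $\alpha_\infty$. The finite-horizon ratios are determined exactly (Theorem 4).
3. **Undirected graphs.** With self-loops and all nodes key, $\alpha_\infty$ can have any linear-space fractional part (Theorem 5). Hence neither of the two empirical patterns above holds in general.

## 2 Problem Formulation

### 2.1 Dynamics and Defenses

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph with $N$ nodes, at least one edge, and a nonempty set $\mathcal V_{\rm key}$ of key nodes. An allocation is a vector $x\in\mathbb R_{\ge0}^{\mathcal V}$, and $x(S)$ denotes its total on a set $S$. In one step every portion of the resource crosses one edge, possibly a self-loop. We write $\mathcal R(x)$ for the set of allocations reachable in one step.

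The attacker has one unit and picks its starting allocation first. The defender then picks its own, and the players alternate steps. The outcome is checked after each attacker step, at times $0,1,2,\dots$.

We use three facts from [1, Sections 4–6].

- Forbidding the attacker to split changes no CRR. We therefore treat the attacker as a token.
- For finite $T$, the ratio $\alpha_T$ is a maximum of finitely many linear programs over the Q-sets. These are rational polyhedra by construction, so $\alpha_T$ is rational.
- The ratio $\alpha_\infty$ is finite and equals the least size of a defense, in the following sense.

**Definition 1 (Defense).** A *defense of size $X$* is a family of nonempty sets $\mathcal X_i$, $i\in\mathcal V$, of allocations with total $X$ such that every $x\in\mathcal X_i$

- has at least one unit on each key out-neighbor of $i$, and
- satisfies $\mathcal R(x)\cap\mathcal X_j\neq\varnothing$ for each out-neighbor $j$ of $i$.

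By strong connectivity, a strategy that defends indefinitely from one starting node yields a defense.

Suppose that $x$ defends through time $t$ against an attacker starting at $i$, and that a walk of length $t+1$ leads from $i$ to a key node $a$. The attacker may follow this walk, so

$$x\big(\{v:\text{ some walk of length exactly }t\text{ leads from }v\text{ to }a\}\big)\ge1. \tag{1}$$

### 2.2 A Simple Example

Take four key nodes, one node for each of the six pairs of keys, and a node $w$. Let $w$ point to every pair, each pair to its two keys, and each key to $w$.

An attacker at $w$ may move to any pair. The five pairs that meet it must therefore already hold two units, and averaging gives $X\ge12/5$. Placing $2/5$ on every pair suffices, and the defender restores this allocation by passing through $w$. Thus $\alpha_\infty=12/5$. The defender travels one level ahead of the attacker, as it will in Section 5.

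### 2.3 Research Problems

**Definition 2 (Complexity of a real number).** A machine *computes* $\theta$ if, on input $1^n$, it outputs an integer $a_n$ with $|\theta-a_n2^{-n}|\le2^{-n}$. Let $\mathbb R_{\rm lin}$ be the set of reals computable in space $O(n)$, and $\mathbb R_{\exp}$ the set of those computable in time $2^{O(n)}$.

The set $\mathbb R_{\rm lin}$ is a field. It contains the real algebraic numbers, by bisection, and it contains $e$ and $\pi$, by summing series with $O(n)$-bit arithmetic.

**Problem 1.** Which numbers occur as $\alpha_T$ with $T$ finite, and which occur as $\alpha_\infty$?

**Problem 2.** Which fractional parts of $\alpha_\infty$ occur on undirected graphs in which all nodes are key?

## 3 Excluded Values

**Theorem 1 (Gap).** *For every finite or infinite horizon $T$, if $\alpha_T<2$ then $\alpha_T=1$.*

*Proof.* Call $(a,t)$ a *threat from $i$* if $a$ is a key node, $t\le T+1$, and a walk of length $t$ leads from $i$ to $a$. We claim that, for any two threats $(a,t)$ and $(b,t')$ from the same node with $t\le t'$, a walk of length $t'-t$ leads from $a$ to $b$.

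We induct on $t$. The case $t=0$ is immediate. For $t\ge1$, apply (1) to both threats, using a winning allocation of total less than $2$. The two sets in (1) must intersect. Hence $(a,t-1)$ and $(b,t'-1)$ are threats from a common node, and the claim follows.

Concatenating these walks gives a single walk from the attacker's starting node that is at $a$ after $t$ steps, for every threat $(a,t)$ from that node. One unit that follows this walk, starting one step ahead, defends through time $T$. ∎

**Theorem 2 (Exponential time).** *For every graph, $\alpha_\infty\in\mathbb R_{\exp}$.*

*Proof.* See Appendix A. ∎

## 4 Linear Chases

We first encode a real number in a finite system of linear inequalities. A defender can use spare resources to bend the inequalities that a graph imposes, so the encoding must tolerate errors.

**Definition 3 (Linear chase).** A *linear chase* consists of

- a finite strongly connected directed multigraph with at least one edge, whose nodes are *modes* and whose edges are *moves*;
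- a bounded polytope $P$ with rational vertices;
- for each move $e$, a finite set $\mathcal L_e$ of rational affine functions $P\times P\to[-1,1]$;
- a rational affine *output* $r:P\to\mathbb R$.

A move $e'$ *follows* $e$ if it starts where $e$ ends. A nonempty set $Z$ of pairs (mode, point of $P$) is *$\nu$-closed* if, for every $(\sigma,z)\in Z$ and every move $e:\sigma\to\sigma'$, some $(\sigma',z')\in Z$ satisfies $\ell(z,z')\le\nu$ for all $\ell\in\mathcal L_e$. Such a set meets every mode.

**Definition 4 (Certification).** A chase *certifies $\theta$ with sensitivity $\Lambda$* if

- **(C1)** $r=\theta$ on some $0$-closed set;
- **(C2)** $r\ge\theta-\Lambda\nu$ on every $\nu$-closed set, for all $\nu\ge0$;
- **(C3)** $|r-\theta|\le\Lambda$ on $P$.

**Theorem 3.** *For every $\theta\in\mathbb R_{\rm lin}$ and $\Lambda>0$, some linear chase certifies $\theta$ with sensitivity $\Lambda$.*

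A linear-space computation may run for exponentially many steps and accumulate too much error. The next lemma replaces it with a short game against chance.

**Lemma 1.** *Let $b_n\in\{0,\dots,6\}$ be computable from $1^n$ in space $O(n)$. There is a one-tape machine with binary choice states, fair coin states, and halting states with integer payoffs in $[-6,6]$, such that on input $1^n$:*

1. *every run uses $O(n)$ cells and $n^{O(1)}$ steps;*
2. *for all large $n$, the maximum expected payoff is exactly $b_n$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* We proceed in four steps.

**Step I: Digits.** With $a_n$ as in Definition 2, put $b_n=a_n-2a_{n-1}+3\in\{0,\dots,6\}$. Then

$$\theta=(a_{n_0}-3)2^{-n_0}+\sum_{n>n_0}b_n2^{-n}.$$

We will take $n_0$ large. Implied constants below do not depend on $n_0$.

Apply Lemma 1. After enlarging the alphabet, the configurations on input $1^n$ are words of length $n$, and the initial one is $w_n=\mathtt s\mathtt b^{n-1}$. Each nonempty word has a *type*: choice, coin, or halting with a specified payoff. Words that do not have exactly one head are declared halting with payoff $0$.

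Let $S_0,S_1$ be the successor maps, taken to be the identity on halting words. Machine steps are local. Hence, for each type and bit $\beta$, a finite automaton reading pairs of letters recognizes the pairs $(u,S_\beta u)$ with $u$ of that type.

Choose a function $v$ from words to $[-6,6]$ that equals the payoff on halting words, the maximum of the two successor values on choice words, and their mean on coin words. It exists by Tarski's fixed-point theorem. All runs from $w_n$ terminate, so $v(w_n)=b_n$ for $n>n_0$. Put $\hat v(w)=(3/4)^{|w|}v(w)$.

**Step II: Words as vectors.** Identify the letters with the base-$B$ digits $1,\dots,B-2$, and choose $J$ with $B^{-2/J}\ge3/4$. Encode the empty word by $0\in\mathbb R^J$, and for a letter $a$ set

$$\varphi(wa)=\Big(\frac{a+\varphi_J(w)}B,\ \varphi_1(w),\dots,\varphi_{J-1}(w)\Big).$$

The $t$-th letter from the end becomes digit $\lceil t/J\rceil$ of the coordinate congruent to $t$ modulo $J$.

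Let $u\ne w$ and $n=\min(|u|,|w|)$. After padding on the left with zeros, the two words differ within their last $n+1$ positions. The digit $B-1$ is unused, so some coordinate of their encodings differs by at least $B^{-n/J-2}$. Therefore

$$\operatorname{pen}(u,w):=12B^4\|\varphi(u)-\varphi(w)\|_2^2\ \ge\ 12\,(3/4)^{\min(|u|,|w|)}\qquad(u\neq w). \tag{2}$$

**Step III: A register process.** Consider the following game of one player against chance. It stores a word $w$, initially $w_{n_0+1}$. Chance repeatedly appends $\mathtt b$ with probability $2/3$, and otherwise starts a sequence of rounds. Each round runs as follows.

1. The player declares a type that some word has. A bit $\beta$ is then tossed if the type is coin, and is chosen by the player otherwise.
2. The player spells, one pair of letters at a time, a word $u$ of that type and the word $u'=S_\beta u$. The automaton of Step I offers only letters that can be completed to such a pair.
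3. The player ends the pair and pays $\operatorname{pen}(u,w)$. If the type is halting with payoff $j$, the player receives $j(3/4)^{|u|}$ and the process stops. Otherwise $u'$ replaces $w$, and $u,u'$ are reset to empty words.

This process has a finite control and the registers $\varphi(w)$, $\varphi(u)$, $\varphi(u')$ and $(3/4)^{|u|}$. Each transition applies a rational affine self-map of the unit cube to the registers. Its reward is a rational polynomial of degree at most $2$ in them. Each chance state has two transitions, both with zero reward.

In *honest play*, the player always spells $u=w$ and chooses bits optimally. The expected total reward is

$$V=\sum_{n>n_0}\frac13\Big(\frac23\Big)^{n-n_0-1}\Big(\frac34\Big)^nb_n=\frac12\Big(\frac32\Big)^{n_0}\sum_{n>n_0}b_n2^{-n}\in[0,6].$$

The duration $\tau$ of honest play satisfies $\mathbb E\tau^2=n_0^{O(1)}$, because $n-n_0$ is geometric.

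We next define a potential $U$ on all histories, honest or not.

- At the start of a round, $U=\hat v(w)$. After stopping, $U=0$.
- During spelling, $U$ is the supremum of $\hat v(u')-\operatorname{pen}(u,w)$ over all completions.
- Just before $\beta$ is tossed or chosen, $U$ is respectively the mean or the maximum of the two next values.
- Before the first round, $U$ is the conditional expectation of its value at the start of that round.

Thus $U=O(1)$, and initially $U=V$. By (2), a completion with $u\ne w$ has value at most $-6(3/4)^{|w|}$. This exceeds neither $\hat v(w)$ nor $\hat v(S_\beta w)$, so no declaration raises $U$. Consequently, at every player transition, $U$ is at least the reward plus the next value of $U$. At every chance state, $U$ is the expectation of its next value.

**Step IV: The chase.** Let $y$ list the monomials of degree at most $2$ in the registers, including the constant $1$. A transition $e$ acts on $y$ by a rational matrix $A_e$ and has reward $g_e\cdot y$. Affine self-maps of the cube have bounded coefficients, so all products of the matrices $A_e$ are uniformly bounded.

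The modes of the chase are the reachable control states. Its points are $z=(y,c,\delta,\varrho)$, where we think of $c$ as capital, $\delta$ as a bet, and $\varrho$ as an endowment. Each transition $e$ is a move, with constraints

$$y'=A_ey,\qquad c'\le c-g_e\cdot y+\epsilon_e\delta,\qquad\text{and }c'\ge0\text{ if the process stops at }e.$$

Here $\epsilon_e=0$ for player transitions. At a chance state whose transitions have probabilities $p_0,p_1$, their coefficients $\epsilon_e$ are $p_1,-p_0$. Every mode also has a *restart* move to the initial mode, with constraints $y'=y_{\rm init}$ and $c'\le\varrho$. The output is

$$r(z)=(a_{n_0}-3)2^{-n_0}+2(2/3)^{n_0}\varrho,$$

which equals $\theta$ when $\varrho=V$.

To each history assign its true vector $y$, together with $c=U$ and $\varrho=V$. At a chance state let $\delta=U_0-U_1$, the difference of the two next potentials, and elsewhere let $\delta=0$. By Step III these points form a $0$-closed set, which proves (C1).

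These points lie in a rational box $P$ independent of $n_0$. Write each equation as two inequalities, and divide all constraints by a constant independent of $n_0$ so that they take values in $[-1,1]$.

For (C2), start from any point of a $\nu$-closed set, with endowment $\varrho$. Restart and follow honest play, always selecting a successor in the set. Since matrix products are bounded, the error in $y$ after $t$ transitions is $O((t+1)\nu)$. Summing the capital constraints gives

$$0\le\varrho-(\text{true total reward})+\sum_{t<\tau}\epsilon_{e_t}\delta_t+O(\tau^2\nu).$$

Each bet is fixed before its chance transition. The sum is therefore a stopped martingale with bounded increments, and it has mean zero because $\mathbb E\tau<\infty$. Taking expectations gives $\varrho\ge V-n_0^{O(1)}\nu$.

Hence (C2) and (C3) hold with sensitivity $(2/3)^{n_0}n_0^{O(1)}$, which tends to zero. ∎

## 5 Directed Graphs

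**Theorem 4 (Value set).** *Let $\mathcal A$ be the set of values of $\alpha_\infty$ over all strongly connected directed graphs and all nonempty sets of key nodes. Then*

$$\{1\}\cup\big(\mathbb R_{\rm lin}\cap[2,\infty)\big)\ \subseteq\ \mathcal A\ \subseteq\ \{1\}\cup\big(\mathbb R_{\exp}\cap[2,\infty)\big).$$

*The values of $\alpha_T$ over the same graphs and all finite $T$ are exactly $\{1\}\cup(\mathbb Q\cap[2,\infty))$.*

The idea is to let the attacker select moves of a chase by walking along *tracks*, while the defender stores points of $P$ on *lanes*. Everywhere outside the tracks, two units will be enough.

### 5.1 Construction

Fix $X>2$ in $\mathbb R_{\rm lin}$ and put $p=1/X$. Take a chase that certifies $1-p$ with sensitivity $p^2/40$, and let $v_1,\dots,v_d$ be the vertices of $P$. Choose a rational $\gamma\in[p/4,p/2]$, and define

$$f_0(z,z')=1-r(z'),\qquad f_\ell=f_0-\gamma\ell\quad(\ell\in\mathcal L_e).$$

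By (C3), $0.9p\le f_0\le1.1p$, so all these functions take values in $(0,1)$. Let $q$ be a common denominator of their values at pairs of vertices.

For each move $e$, create a group $G_{e,0}$ of $qM$ keys and, for each $\ell\in\mathcal L_e$, a group $G_{e,\ell}$ of $q$ keys. Number each group consecutively. For $i,j\le d$ and $0\le t<q$, let

$$K(e,i,j,t)=\bigcup_{\ell\in\mathcal L_e\cup\{0\}}\big\{a\in G_{e,\ell}:\ (a+t)\bmod q<qf_\ell(v_i,v_j)\big\}.$$

Put $m=\lfloor0.6\,pqM\rfloor$. Take $M$ so large that $m\ge2$, that $m+2\le0.7\,pqM$, and that each of these sets has at most $2m$ elements. Let $k$ be the total number of keys.

The graph has levels $k,\dots,1$. Each edge descends one level or passes from level $1$ to level $k$. There are four parts.

- **Lattice.** Its nodes are $w=(k,\mathcal V_{\rm key})$ and the pairs $(n,A)$, where $n<k$ and $A$ is a set of keys with $1\le|A|\le n$. There is an edge $(n,A)\to(n-1,A')$ whenever $A'\subseteq A$. Key $a$ is the node $(1,\{a\})$, and it points to $w$.
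- **Lanes.** Lane $(e,i,j,t)$ is a path through levels $k,\dots,1$. Its last node points to the first node of every lane $(e',j,j',t')$ such that $e'$ follows $e$. Its node at level $m+1$ points to $(m,\{a\})$ for every $a\in K(e,i,j,t)$.
- **Tracks.** Track $e$ is a path through levels $1,k,\dots,2$. Its last node points to the first node of track $e'$ whenever $e'$ follows $e$. Its node $c_e$ at level $m+2$ points to $(m+1,\{a\})$ for every key $a$ in the groups of $e$.
- **Ramps.** The lane ramp is a path through levels $k-1,\dots,1$. It is entered from $w$ and leads to the first node of every lane. The track ramp is a path through levels $k,\dots,2$. It is entered from every key and leads to the first node of every track.

Every node reaches a key and every key reaches every node, so the graph is strongly connected.

### 5.2 Sufficiency and Necessity

**Lemma 2 (Sufficiency).** *This graph has a defense of size $X$.*

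*Proof.* Start the attacker at a key and the defender at $w$. The defender stays one level ahead. It keeps all its resource in the lattice unless the attacker is on a track or on the track ramp. Only lattice nodes at level $2$ have key out-neighbors. When the attacker arrives at level $k$ outside the tracks, all resource is on $w$, and there are three cases.

*The attacker enters a lane.* Two units move to two sets of size at most $m$ whose union is the lane's set $K$. They keep these sets down to level $m$. If the attacker exits to $(m,\{a\})$, one of them proceeds to $a$.

*The attacker enters $w$.* While it is at $(n,A)$ with $|A|\ge2$, keep units at $(n-1,A\setminus\{a_1\})$ and $(n-1,A\setminus\{a_2\})$ for distinct $a_1,a_2\in A$. When it moves to $A'$ with $|A'|\ge2$, retain each $a_i$ that lies in $A'$, and replace the others by elements of $A'$ so that the two remain distinct. Both units can make the required move. Once its set is a singleton, one of the units can proceed to that key. If it takes the lane ramp instead, no key is threatened before it returns to level $k$.

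*The attacker enters the track ramp.* All resource takes the lane ramp. When the attacker enters track $e$, choose points $z=\sum\lambda_iv_i$ and $z'=\sum\lambda'_jv_j$ of the set in (C1), at the two ends of $e$, that satisfy its constraints. Put $X\lambda_i\lambda'_j/q$ on each lane $(e,i,j,t)$.

If the attacker continues to track $e'$, choose a successor $z''$ of $z'$ and encode $(z',z'')$ in the same way. The edges between lanes allow this. If it exits toward a key $a\in G_{e,\ell}$, the lanes with an exit toward $a$ carry $Xf_\ell(z,z')\ge Xp=1$. This resource proceeds to $a$, and the rest enters the lattice through any exit. ∎

**Lemma 3 (Necessity).** *This graph has no defense of size $X'<X$.*

*Proof.* Suppose it has one, and put $\varepsilon=1/X'-p>0$. For $x\in\mathcal X_{c_e}$, let $\mu_{ij}$ be the fraction of $x$ at level $m+1$ of the lanes $(e,i,j,\cdot)$. Let $s=1-\sum\mu_{ij}$, and decode $x$ as

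$$(z,z')=\sum_{i,j}\mu_{ij}(v_i,v_j)+s\,(v_1,v_1).$$

Consider a key $a$ in a group of $e$. The nodes with a walk of length $m$ to $a$ lie at level $m+1$. They are the lattice nodes whose set contains $a$, and the nodes on lanes of $e$ whose set $K$ contains $a$. Each such lattice node serves at most a fraction $0.7p$ of $G_{e,0}$. Averaging (1) over that group gives

$$p+\varepsilon\le\sum\mu_{ij}f_0(v_i,v_j)+0.7ps\le f_0(z,z')-0.2ps.$$

With $\eta=(1-p)-r(z')$, this reads

$$\varepsilon+ps/5\le\eta. \tag{3}$$

Averaging over $G_{e,\ell}$ gives $p\le f_\ell(z,z')+s$, that is, $\gamma\,\ell(z,z')\le\eta+s$. Let $\eta^*>0$ be the supremum of $\eta$ over all $e$ and $x$. Then

$$s\le5\eta^*/p,\qquad \ell(z,z')\le24\eta^*/p^2.$$

Now let $e'$ follow $e$, and let the attacker walk from $c_e$ to $c_{e'}$ in $k$ steps. The defense supplies an allocation $\tilde x$ with data $\tilde s,\tilde z,\tilde z'$.

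A fraction at least $1-s-\tilde s$ of the resource travels from level $m+1$ of a lane of $e$ to level $m+1$ of a lane of $e'$. It must pass directly between the lanes, because the route through the lattice and the lane ramp is too long. Its second vertex index therefore becomes its first. Thus $z'$ and $\tilde z$ have convex representations that share weight at least $1-s-\tilde s$. For $\ell\in\mathcal L_{e'}$ we obtain

$$\ell(z',\tilde z')\le\ell(\tilde z,\tilde z')+2(s+\tilde s)\le34\eta^*/p^2.$$

The pairs (end mode of $e$, $z'$) therefore form a $34\eta^*/p^2$-closed set. By (C2), $\eta^*\le\frac{34}{40}\eta^*$, a contradiction. ∎

*Proof of Theorem 4.* Complete graphs on one and two nodes, with self-loops and all nodes key, give the values $1$ and $2$. Lemmas 2 and 3 give the rest of the first inclusion. Theorems 1 and 2 give the second.

Finite-horizon ratios are rational and avoid $(1,2)$. For rational $X>2$, use the chase with one mode, one move, no constraints, and constant output $1-p$. Then $\eta=0$, which already contradicts (3). That inequality used only defense through time $m$, so $\alpha_T=X$ for all $T\ge m$. ∎

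**Remark 1.** If $\mathsf L=\mathsf P$, then $\mathbb R_{\rm lin}=\mathbb R_{\exp}$ by padding. Proving either inclusion in Theorem 4 strict would therefore separate logarithmic space from polynomial time.

## 6 Undirected Graphs

**Theorem 5 (Fractional parts).** *For every $\theta\in\mathbb R_{\rm lin}$ there is a connected undirected graph, in which every node is key and has a self-loop, such that $\alpha_\infty-\theta$ is an integer.*

In such a graph, an attacker at $v$ forces one unit onto every node of the closed neighborhood $N[v]$. We may assume that $1\le\theta<2$. Fix a chase that certifies $\theta$ with sensitivity $1$, and let $Z$ be the set in (C1).

### 6.1 Two-Way Moves

The attacker can now traverse a move backward, which a chase does not provide for. We make this harmless by adding a probability vector $u\in\mathbb R^3$ to the state. Let $\hat P$ be the polytope of all pairs $\hat z=(z,u)$. Replace each move $e$ by six *two-way moves* $\hat e=(e,j,k)$, where $j\ne k$ lie in $\{1,2,3\}$, with constraints

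$$\ell(z,z')-(1-u_j)\le0\quad(\ell\in\mathcal L_e),\qquad 1-u_k-u'_k\le0. \tag{4}$$

Let $\hat Z$ consist of the elements of $Z$ paired with the three coordinate vectors. Each element of $\hat Z$ has a successor in $\hat Z$ along every outgoing move: take a successor in $Z$ and set $u'_k=1$. It also has a predecessor in $\hat Z$ along every incoming move: take any point of $Z$ in the required mode and set $u_k=1$, so that $u_j=0$.

The attacker can nevertheless enforce the original constraints. Put $\delta(u)=1-\max_iu_i$. Call $(e,j,k)$ *good* for $u$ if $u_j$ is a largest coordinate and $u_k$ is the smaller of the other two. Then $u_k\le\delta(u)/2$. If (4) holds up to an error $\nu$ along a good move, then

$$\ell(z,z')\le\delta(u)+\nu,\qquad \delta(u')\le\delta(u)/2+\nu. \tag{5}$$

### 6.2 Construction

Let $v_1,\dots,v_d$ now denote the vertices of $\hat P$. Write each left-hand side in (4), and also the function $r(z')$, as $F(\hat z,\hat z')=f(\hat z)+g(\hat z')$ with $f,g$ rational affine. Let $q$ be a common denominator of all the values $f(v_i),g(v_i)$, and let the integer $J\ge2$ bound their absolute values. Let $M\ge2J$ be a large integer. Implied constants below do not depend on $M$.

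**Storage.** For each $a\in\mathbb Z_3$, take a *bank* $B_a$ consisting of $d$ *cells* of $qM$ nodes each, and a node $n_a$ adjacent to all of $B_a$. Add a *reserve* node $\rho$. These nodes form the set $S$. A *hub* $h$ is adjacent to all of $S$.

**Control.** The set $C$ of control nodes consists of the pairs $(\hat e,a)$. Join $(\hat e,a)$ to $(\hat e',a+1)$ whenever $\hat e'$ follows $\hat e$. The three *blocks* of $(\hat e,a)$ are $B_a$, $B_{a+1}$ and $\{n_{a+2}\}$.

**Tests.** A *test* at a control node $c$ is specified by a set $S_t\subseteq S$ and an integer $b_t$. It consists of a node $t$ adjacent to $c$, and a set $D_t$ of $b_t+1$ new nodes, each adjacent to $t$ and to all of $S_t$. At $c=(\hat e,a)$ we attach the following tests.

1. For each block, two tests with $S_t$ equal to that block and $b_t=M$.
2. For each constraint $F=f+g$ of $\hat e$ and each shift in $\mathbb Z_{qM}$, a test with $b_t=2J$. For every $i$, the set $S_t$ takes $q(J-f(v_i))$ nodes from cell $i$ of $B_a$ and $q(J-g(v_i))$ nodes from cell $i$ of $B_{a+1}$. These nodes are cyclically consecutive and start at the shift.
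3. The same $qM$ tests for $F=r(z')$, with $\rho$ added to each $S_t$.

**Leaves and bus.** Put $K_0=\sum_t|D_t|+|S|+|C|+2$. Attach leaves to each control node until its closed neighborhood has exactly $K_0$ nodes. The *ports* are the control nodes, the test nodes, the leaves and $h$. For each pair of ports, add $K_0+3M+2$ *bus* nodes, each adjacent to these two ports and to every control node.

Finally, give every node a self-loop. Let $W$ be the set of bus nodes, and put $K=|W|+K_0+3M$.

### 6.3 Sufficiency and Necessity

**Lemma 4 (Sufficiency).** *This graph has a defense of size $K+\theta$.*

*Proof.* Keep one unit on every bus node. The remaining $K_0+3M+\theta$ units can then move as if the ports formed a clique: the bus nodes of a pair deliver to one port while being refilled from the other. We describe only these remaining units.

At $c=(\hat e,a)$, allow all *working* allocations. These have one unit on each node of $N[c]\setminus W$, the amount $\theta$ on $\rho$, and $M$ on $n_{a+2}$. The banks $B_a$ and $B_{a+1}$ encode points $\hat z,\hat z'$ of $\hat Z$, at the two ends of $\hat e$, that satisfy (4). A bank encodes $\sum\lambda_iv_i$ by holding $\lambda_i/q$ on each node of cell $i$, for a total of $M$.

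A working allocation satisfies $x(S_t)\ge b_t$ for every test at $c$. Indeed, for the three kinds of tests, $x(S_t)$ equals $M$, $2J-F(\hat z,\hat z')$ and $2J-r(z')+\theta$, respectively.

When the attacker moves between control nodes, the shared bank stays fixed. The other occupied bank collapses onto its node $n_{\bullet}$. The third bank is filled from its own node with a successor or a predecessor from Section 6.1. The $K_0$ units on ports move through the bus.

For all other attacker positions, form *squads*. Each test has a squad of $|D_t|$ units, either folded on $t$ or spread evenly over $D_t$. A further squad of $|S|$ units is either folded on $h$ or spread evenly over $S$. For $v\notin C$, define $x^v$ as follows.

- If $v$ is the hub or lies in $S$ or in some $D_t$, spread all squads.
- If $v$ is a test node, spread only its own squad.
- Otherwise, fold all squads.

In each case add one unit on every port in $N[v]$, and put the rest on $h$. There are at most $|C|+2$ such ports, so the resources suffice. The allocation $x^v$ covers $N[v]$. Any two of these allocations are one step apart, since squads fold or spread in one step and everything else moves between ports.

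It remains to connect a working allocation at $c$ with $x^v$, where $v\notin C$ is adjacent to $c$. If $v$ is a test node $t$, fill $D_t$ with the unit on $t$ and $b_t$ units from $S_t$. Send all other resource in $S$ to $h$. At least $K_0-1$ units remain on ports. They supply what $x^v$ requires on the ports other than $h$, and the surplus goes to $h$. Reversing this step leads from $x^v$ to any working allocation at $c$. ∎

**Lemma 5 (Necessity).** *For sufficiently large $M$, this graph has no defense of size $K+\xi$ with $\xi<\theta$.*

*Proof.* Suppose it has one. A *position* is a pair $(c,x)$ with $c=(\hat e,a)$ and $x\in\mathcal X_c$.

**Step I: Accounting.** Put $s=\xi-x(\rho)<2$. Let $o$ be the *stray* resource: everything outside $\rho$ and the three blocks, after subtracting one unit from each node of $N[c]$. Since $|N[c]|=|W|+K_0$,

$$s=o+\sum_{\text{blocks }B}\big(x(B)-M\big).$$

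If the attacker moves to a test node $t$, then $D_t$ must be filled from $D_t\cup S_t\cup\{t\}$. Hence

$$x(S_t)\ge b_t-o_t,\qquad\text{where }o_t=x(D_t)+x(t)-1\ge0. \tag{6}$$

The numbers $o_t$ for the tests at $c$ sum to at most $o$. Each block is tested twice, so the shortfalls of the blocks below $M$ total at most $o/2$. It follows that

$$0\le o\le2s,\qquad\sum_{\text{blocks }B}|x(B)-M|\le s. \tag{7}$$

**Step II: Decoding.** Decode $\hat z$ from $B_a$ and $\hat z'=(z',u')$ from $B_{a+1}$, weighting $v_i$ by the share of the bank's resource in cell $i$. Averaging (6) over the $qM$ shifts and using (7) gives

$$F(\hat z,\hat z')\le O(s/M)\ \text{ for each constraint }F\text{ of }\hat e,\qquad r(z')\le\xi-s+O(s/M).$$

For large $M$, the second inequality implies

$$s\le2\big(\xi-r(z')\big). \tag{8}$$

Let the attacker advance to $(\hat e',a+1)$, and let the defense reply with $\tilde x$, with corresponding value $\tilde s$. Resource that leaves a node of the shared bank $B_{a+1}$ lands on $h$, on $n_{a+1}$, or in some $D_t$. It is then stray, so it totals at most $2\tilde s$. The bank's total changes by at most $s+\tilde s$. The point decoded from this bank therefore moves by $O((s+\tilde s)/M)$.

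Consequently, the point $\hat z'$ and the point decoded from $B_{a+2}$ in $\tilde x$ satisfy the constraints of $\hat e'$ up to an error $\kappa\max(s,\tilde s)/M$, where $\kappa$ does not depend on $M$.

**Step III: Repeated good moves.** Let $\Pi_0$ be the set of all positions. Let $\Pi_{n+1}$ consist of the positions that the defense can reach from $\Pi_n$ when the attacker advances by a move that is good for the current $u'$. These sets are nonempty and decreasing. Let $s_n$ and $\delta_n$ be the suprema of $s$ and $\delta(u')$ on $\Pi_n$, and put $\nu_n=\kappa s_n/M$.

By (5), $\delta_{n+1}\le\delta_n/2+\nu_n$. Also by (5), the pairs (end mode of $\hat e$, $z'$) arising from $\Pi_n$ form a $(\delta_n+\nu_n)$-closed set of the original chase. Property (C2) and (8) give

$$s_n\le2(\xi-\theta+\delta_n+\nu_n).$$

All three sequences are nonincreasing. Their limits satisfy $\delta_\infty\le2\nu_\infty$, and hence

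$$s_\infty\le2(\xi-\theta)+6\kappa s_\infty/M.$$

For $M\ge6\kappa$ this forces $\xi\ge\theta$, a contradiction. ∎

Lemmas 4 and 5 give $\alpha_\infty=K+\theta$, which proves Theorem 5.

**Corollary 1.** *There are connected undirected graphs, with self-loops and all nodes key, on which $\alpha_\infty$ is transcendental and the Q-set propagation of [1] never stabilizes.*

*Proof.* Take $\theta=\pi$. Stabilization at step $k$ would give $\alpha_\infty=\alpha_k\in\mathbb Q$. ∎

## 7 Open Problems

Theorem 4 does not determine the infinite-horizon value set unconditionally. We do not know whether every number in $\mathbb R_{\exp}\cap[2,\infty)$ occurs.

In Theorem 5 the integer shift depends on $\theta$. It is open whether undirected graphs with all nodes key have infinitely many ratios below some fixed bound. Our graphs are also very large, and it would be useful to know the smallest graph with an irrational ratio.

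## 8 Conclusion

We determined the finite-horizon ratios of the dDAB game. For indefinite defense on directed graphs, we placed the ratios in $[2,\infty)$ between the linear-space and the exponential-time reals in that range. Up to an integer shift, every linear-space real also occurs on an undirected graph with self-loops and all nodes key. The integer ratios and finite convergence observed on small undirected examples are therefore not general properties of the game.

## Appendix A: Proof of Theorem 2

Let $R(m)$ be the least number of indivisible robots that can forever keep $m$ robots on each key out-neighbor of the attacker's token. Let $L\ge1$ be the length of a closed walk through all nodes. We show that

$$m\alpha_\infty\le R(m)\le m\alpha_\infty+N+LN^2. \tag{9}$$

The first inequality follows by scaling.

For the second, simulate an optimal defense multiplied by $m$. Let $x_t$ be its allocation at time $t$, and let $\phi_t$ be its edge flow in the next step. Put $\Phi_t=\phi_t+\phi_{t-L}+\cdots$, where terms with negative index are zero.

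For each node $v$ and each residue modulo $L$, form a *pool* of $N$ robots. The pool travels along the closed walk and is at $v$ at all times with that residue. Give pool $(v,0)$ a further $\lceil x_0(v)\rceil$ robots. At time $t$, for each edge $(v,v')$, transfer

$$\lfloor\Phi_t(v,v')\rfloor-\lfloor\Phi_{t-L}(v,v')\rfloor$$

robots from pool $(v,t\bmod L)$ to pool $(v',(t+1)\bmod L)$.

A pool's cumulative arrivals fall short of their unrounded value by at most $N$. Its cumulative departures do not exceed their unrounded value. The unrounded arrivals and departures at $v$ at time $t$ both equal $x_t(v)$. Hence the pool holds at least $x_t(v)$ robots before the transfers at time $t$, and a nonnegative number afterward. This proves (9).

For a fixed graph, $R(m)$ is found by solving $O(m)$ finite safety games with $O(m^N)$ positions each. This takes time polynomial in $m$. Taking $m=2^{n+1}(N+LN^2)$ and rounding $2^nR(m)/m$ to the nearest integer computes $\alpha_\infty$ in time $2^{O(n)}$. ∎

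## Appendix B: Proof of Lemma 1

The protocol follows [9–12]. We include it to show that the machine can store everything it needs in linear space. For the finitely many small $n$, the machine halts at once.

**Arithmetization.** Normalize the deterministic machine for $b_n$ so that, when $b_n=j$, it reaches a canonical configuration $u^j$ and stays there. This happens within $2^J$ steps, where $J=O(n)$.

Cut configurations into $m=O(n/\log n)$ blocks of equal length, short enough that the set $H$ of possible blocks has size at most $\sqrt n$. Embed $H$ in a prime field $\mathbb F$ with $n^4\le|\mathbb F|\le2n^4$.

A deterministic finite automaton reading pairs of letters recognizes the successor relation. The indicator of this relation therefore has the form

$$T_0(u,v)=\mathbf a^\top A(u_1,v_1)\cdots A(u_m,v_m)\,\mathbf b$$

with matrices of constant size. Interpolate $A$ to have degree less than $|H|$ in each variable. By Lagrange's formula, $T_0$ can then be evaluated anywhere on $\mathbb F^{2m}$ in polynomial time and linear space. Define

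$$T_{i+1}(u,v)=\sum_{w\in H^m}T_i(u,w)\,T_i(w,v).$$

Each $T_i$ has degree less than $|H|$ in each variable. For the initial configuration $u^{\rm in}$, we have $T_J(u^{\rm in},u^j)=1$ exactly when $b_n=j$.

**Protocol.** The player, who controls the choice states, names $j\in\{0,\dots,6\}$ and claims that $T_J(u^{\rm in},u^j)=1$. A claimed value of $T_{i+1}$ is reduced to a claimed value of $T_i$ as follows.

1. For each coordinate of $w$ in turn, the player supplies a polynomial of degree less than $2|H|$. It is alleged to be the sum over the later coordinates, as a function of this coordinate. The machine checks that its sum over $H$ equals the current claim. It then fixes the coordinate at random and takes the polynomial's value there as the new claim.
2. The player states the values $T_i(u,w)$ and $T_i(w,v)$, and the machine checks their product. There are now claims at two points of $\mathbb F^{2m}$.
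3. For each of the $2m$ coordinates in turn, the player supplies two polynomials of degree less than $|H|$. They are alleged to be the restrictions of $T_i$ to the lines through the two points in that coordinate direction. The machine checks them against the two claims, sets that coordinate of both points to the same random element, and updates the claims. At the end the points coincide, and the machine checks that the claims agree.

The machine checks the final claim about $T_0$ directly. The payoff is $j$ if every check passes, and $-j$ otherwise. Random elements are drawn with fair coins from a subset of $\mathbb F$ whose size is a power of two and at least $n^4/2$.

**Analysis.** If $j=b_n$, truthful answers pass every check.

Suppose instead that a current claim is false and the checks pass. Then one of the next polynomials supplied is wrong, and it agrees with the correct one at fewer than $2|H|$ points. A false claim therefore persists after the random draw, except with probability at most $4|H|/n^4$. There are $3mJ$ draws, so for large $n$ a wrong $j$ passes with probability less than $1/2$. Its expected payoff is then at most $0$. The maximum expected payoff is thus exactly $b_n$.

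The machine stores a constant number of points, polynomials and counters. This takes $O((m+|H|)\log n)=O(n)$ bits. Every run takes polynomial time, and both bounds survive the standard conversion to one tape. ∎
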